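\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathptmx}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\XX}{\bm{X}}
\newcommand{\ZZ}{\bm{Z}}
\newcommand{\TT}{\bm{T}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\zz}{\bm{z}}
\newcommand{\pp}{\bm{p}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ee}{\bm{e}}
\newcommand{\tth}{\bm{\theta}}
\newcommand{\xxi}{\bm{\xi}}

\title{\large\bf A SHORT PROOF OF THE EFFICIENCY OF SELF-STRUCTURING IMPORTANCE SAMPLING
FOR OPTIMISING CONDITIONAL VALUE AT RISK}
\author{Claude}
\date{Autonomous unpublished manuscript}

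\begin{document}
\maketitle

\section*{ABSTRACT}
This paper gives an elementary proof of the main theorem of Deo, Murthy and Sarker (2022).
The theorem says that their importance sampling (IS) estimator of the minimum Conditional
Value at Risk (CVaR) at tail level $\beta$ is asymptotically normal, with a variance that is
$o(\beta^{1-\varepsilon})$ times that of plain sample averaging. By looking at the probability
of a single unit cube, we show that the likelihood ratio is at most $\beta^{1-\varepsilon}$
at every point of the excess loss region. The two variances can then be compared without
estimating either, and no large deviations theory is needed. We also make explicit the
conditions that the original statement leaves tacit, and show that it fails without them.

\section{INTRODUCTION}
Conditional value at risk (CVaR) is a standard criterion for decisions whose worst outcomes
matter most. Consider a loss $\ell(\XX,\tth)$ that is convex in the decision $\tth\in\R^m$,
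and let $v_\beta(\tth)=\inf\{u:P(\ell(\XX,\tth)>u)\le\beta\}$. By Rockafellar and Uryasev
(2002), the least CVaR attainable in a compact set $\Theta$ is
\begin{equation}\label{eq:opt}
 c_\beta=\inf_{u\in\R,\,\tth\in\Theta}f(u,\tth),\qquad
 f(u,\tth)=u+\beta^{-1}E(\ell(\XX,\tth)-u)^+,
\end{equation}
and $u=v_\beta(\tth)$ minimises $f(\cdot,\tth)$. Sample average approximation (SAA) of
\eqref{eq:opt} is expensive for small $\beta$, because only a fraction $\beta$ of the samples
contribute at the optimum.

Deo and Murthy (2021a) introduced an importance sampling (IS) scheme that pushes samples into
the tail by an explicit ``self-structuring'' map, and Deo and Murthy (2021b) applied it to
the CVaR of a fixed loss. Theorem~1 of Deo, Murthy and Sarker (2022), henceforth DMS, asserts
that the scheme is logarithmically efficient for the optimal value \eqref{eq:opt}. The
tutorial of Deo and Murthy (2023) states a related guarantee for marginals of similar tail
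strength.

The proofs known to us rest on the large deviations analysis of Deo and Murthy (2021a). The
marginals are first transformed to exponentials. A large deviations principle is proved for
the new vector, and from it a tail asymptotic for the loss. The IS second moment is then
written as an exponential integral, the terms of the exponent are bounded in a series of
lemmas, and a general form of Varadhan's lemma is applied. Finally, the result is compared
with a separate estimate of the SAA variance.

In this paper we replace these steps by two pointwise inequalities. At every point $\zz$ of
the excess loss region, and for small $\beta$,
\[
 \text{likelihood ratio at }\zz\ \le\ f_{\XX}(\zz)^{1-\delta}
 \qquad\text{and}\qquad f_{\XX}(\zz)^{1+\delta}\le\beta .
\]
The first holds because the map greatly increases $-\log f_{\XX}$. The second holds because
a unit cube placed slightly beyond $\zz$ has probability at most $\beta$.

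Deducing variance reduction from a uniform bound on the likelihood ratio is a classical
device (see Heidelberger 1995; Juneja and Shahabuddin 2006). The first inequality is a global
version of an estimate that Deo and Murthy (2021a, 2021b) use on compact sets after
rescaling. The scaling behind it, Lemma~\ref{lem:rv}(c) below, is a form of their
self-structuring property (see also Deo 2026). Our contribution is the cube argument, which
turns it into a bound on the whole excess loss region. Asymptotic normality follows by the
usual sandwich for optimal values, as in the theory of Shapiro (1991). No result from the
works cited in this paragraph is assumed in our proofs.

\medskip\noindent\textbf{Notation:}
Throughout, $\|\cdot\|$ is the maximum norm and $t=\log(1/\beta)$. Products, quotients and
inequalities of vectors are taken coordinatewise. We write $g\in\RV(\gamma)$ if
$g(\lambda r)/g(r)\to\lambda^\gamma$ as $r\to\infty$ for all $\lambda>0$. The convergence is
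then locally uniform in $\lambda$, and $g(r)=r^{\gamma+o(1)}$ (de Haan and Ferreira 2006,
Appendix~B). The symbol $\Rightarrow$ stands for weak convergence, and $A\asymp B$ means that
$A/B$ lies between two positive constants.

\section{VARIANCE REDUCTION FROM A POINTWISE BOUND}
For $a\ge1$, define $\TT_a:\R^d_+\to\R^d_+$ by $\TT_a\bm0=\bm0$ and
\[
 (\TT_a\xx)_i=x_i\,a^{k_i(\xx)},\qquad
 k_i(\xx)=\frac{\log(1+x_i)}{\log(1+\|\xx\|)}\in[0,1].
\]
The sampler of DMS takes $a=s_h^{1/\rho}$, where $s_h=h\log\log(1/\beta)$, $h>0$ is a tuning
parameter, and $\rho$ is the growth exponent in Assumption~\ref{as:loss}. Appendix~\ref{app:J}
checks that $\TT_a$ is a bijection and computes its Jacobian $J_a$. We need only that
\begin{equation}\label{eq:T}
 \|\TT_a\xx\|=a\|\xx\|,\qquad \TT_a\xx\text{ is nondecreasing in }a,\qquad 1\le J_a\le a^{2d}.
\end{equation}
If $\XX$ has density $f_{\XX}=e^{-\psi}$, the IS sample and its likelihood ratio are
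\[
 \ZZ=\TT_a\XX,\qquad \LL=w_a(\XX),\qquad\text{where }
 w_a(\xx)=J_a(\xx)\,e^{\psi(\xx)-\psi(\TT_a\xx)} .
\]
By a change of variables,
\begin{equation}\label{eq:cov}
 E[g(\ZZ)\LL]=E[g(\XX)]\qquad\text{for every measurable }g\ge0 .
\end{equation}
Given independent copies $(\ZZ_i,\LL_i)$ of $(\ZZ,\LL)$, the IS estimator of $c_\beta$ is
\[
 \hat c_{is,n}=\inf_{u\in\R,\,\tth\in\Theta}\hat f_{is,n}(u,\tth),\qquad
 \hat f_{is,n}(u,\tth)=u+\frac1{n\beta}\sum_{i=1}^n(\ell(\ZZ_i,\tth)-u)^+\LL_i .
\]
Taking $a=1$ instead gives the SAA estimator $\hat c_n$.

\subsection{The Tail Model}
The first two assumptions are those of DMS. The coordinates may have different tail indices.

\begin{assumption}\label{as:X}
The vector $\XX$ has density $e^{-\psi}$ on $\R^d_+$, and each
$\Lambda_i(x)=-\log P(X_i>x)$ lies in $\RV(\alpha_i)$ for some $\alpha_i>0$. There are
increasing functions $b_i\in\RV(\gamma_i)$, $\gamma_i>0$, such that
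$n^{-1}\psi(\bb(n)\xx_n)\to\psi^*(\xx)\in(0,\infty)$ whenever $\xx_n\to\xx\ne\bm0$ in $\R^d_+$.
\end{assumption}

\begin{assumption}\label{as:loss}
For some $\rho>0$, we have $n^{-\rho}\ell(n\xx_n,\tth_n)\to\ell^*(\xx,\tth)$ whenever
$\xx_n\to\xx\ne\bm0$ and $\tth_n\to\tth$. The limit is homogeneous in $\xx$, necessarily of
degree $\rho$.
\end{assumption}

Let $\tth^*=\tth^*_\beta$ be an optimal decision in \eqref{eq:opt}. Let $q_{i,\beta}$ be the
$(1-\beta)$-quantile of $X_i$, and put $q_\beta=\max_iq_{i,\beta}$. The theorem needs the
following conditions, which its printed statement does not list.

\begin{assumption}\label{as:nd}
(a) The loss $\ell$ is bounded on bounded sets.
(b) $\liminf_{\beta\to0}v_\beta(\tth^*)/q_\beta^\rho>0$.
\end{assumption}

The original argument relies on both. Part (a) follows from the assumption on the loss in Deo
and Murthy (2021a), whose lemmas DMS invoke, since that assumption also admits
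$\xx_n\to\bm0$. Part (b) is a weak form of the relation $v_\beta(\tth^*)\sim I^*q_\beta^\rho$,
which DMS use, treating $I^*$ as positive, in the proof of their Proposition~1.
Example~\ref{ex:false} shows that the theorem is false if either part is dropped. When the
marginal quantiles are of the same order, (b) holds as soon as each $\ell^*(\cdot,\tth)$,
$\tth\in\Theta$, is positive somewhere. Appendix~\ref{app:nd} proves this, together with a
version for unequal tails.

\subsection{Uniform Bound on the Likelihood Ratio and Its Consequences}
\begin{proposition}\label{prop:LR}
Let Assumptions~\ref{as:X}, \ref{as:loss} and \ref{as:nd}(a) hold, and fix $c,h>0$ and
$\varepsilon\in(0,1)$. For all sufficiently small $\beta$, and simultaneously for all
$\tth\in\Theta$ with $v_\beta(\tth)\ge cq_\beta^\rho$,
\[
 \LL\le\beta^{1-\varepsilon}\quad\text{on the event }\{\ell(\ZZ,\tth)\ge v_\beta(\tth)\}.
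\]
\end{proposition}

This bound yields the theorem of DMS. Define
\[
 \sigma_{is}^2(\beta)=\beta^{-2}\var\big[(\ell(\ZZ,\tth^*)-v_\beta(\tth^*))^+\LL\big],\qquad
 \sigma_{c}^2(\beta)=\beta^{-2}\var\big[(\ell(\XX,\tth^*)-v_\beta(\tth^*))^+\big].
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:X}--\ref{as:nd} hold, and fix any $h>0$.
\begin{enumerate}
\item[(i)] For every sufficiently small $\beta$ at which \eqref{eq:opt} has a unique
minimiser, as $n\to\infty$,
\[
 \sqrt n(\hat c_{is,n}-c_\beta)\Rightarrow\sigma_{is}(\beta)N(0,1)\qquad\text{and}\qquad
 \sqrt n(\hat c_{n}-c_\beta)\Rightarrow\sigma_{c}(\beta)N(0,1).
\]
If $\psi$ is bounded on bounded sets, $\beta$ need not be small: $s_h\ge1$ suffices.
\item[(ii)] For every $\varepsilon>0$, we have
$\sigma_{is}^2(\beta)/\sigma_c^2(\beta)=o(\beta^{1-\varepsilon})$ as $\beta\to0$.
\end{enumerate}
\end{theorem}

DMS print $\sigma_{is}^2$ without the factor $\beta^{-2}$, which comes from the $\beta^{-1}$
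in \eqref{eq:opt}. Their formula also presupposes a unique minimiser. With several
minimisers the limit is a minimum of normal variables (Shapiro 1991).

\begin{example}\label{ex:false}
Let $X$ be standard exponential, let $\Theta$ be a single point, and let $\rho=1$. Then
$Z=aX$ and $\LL\ge ae^{-Z}$. The loss $-x$ violates only Assumption~\ref{as:nd}(b). The loss
$\max\{x,-\log(1-e^{-x})\}$, $x>0$, violates only Assumption~\ref{as:nd}(a). In both cases at
least half of the second moment of the excess loss comes from $\{e^{-x}\ge1-\beta\}$, where
the likelihood ratio is at least $a(1-\beta)$. Hence
$\sigma_{is}^2/\sigma_c^2\ge a(1-\beta)/2-\beta\to\infty$.

Some restriction on $\beta$ in (i) is also needed. For the loss $x$, we have
$\sigma_{is}=\infty$ if $s_h\le1/2$. The same happens for $s_h>\max\{1,v_\beta\}$ if the
density is instead proportional to $|x-1|e^{-x/2}$ almost everywhere.
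\end{example}

\section{PROOFS}
We use the standard fact that if $g_n(\xx_n)\to g(\xx)$ whenever $\xx_n\to\xx$ in a set, then
$g$ is continuous there and $g_n\to g$ uniformly on compact subsets (Rockafellar and Wets
2009, Theorem~7.14). It applies to the limits in Assumptions~\ref{as:X} and~\ref{as:loss}.
For $\eta\in(0,1]$, consider the unit cube
\[
 Q_\eta(\zz)=(1+\eta)\zz+[0,1]^d .
\]
Take $n=\lceil\|\zz\|\rceil$ in Assumption~\ref{as:loss}, and use Assumption~\ref{as:nd}(a)
for bounded $\zz$. Uniformly for $\tth$ in a compact set, we get
\begin{align}
 |\ell(\zz,\tth)|&\le C(1+\|\zz\|^\rho)&&\text{for all }\zz,\label{eq:growth}\\
 \ell(\yy,\tth)&=(1+\eta)^\rho\ell(\zz,\tth)+o(\|\zz\|^\rho)
 &&\text{uniformly in }\yy\in Q_\eta(\zz),\text{ as }\|\zz\|\to\infty.\label{eq:homog}
\end{align}
Since $\Lambda_i(q_{i,\beta})=t$, we have $q_{i,\beta}=t^{1/\alpha_i+o(1)}$ and
$\Lambda_i(2q_{i,\beta})\sim2^{\alpha_i}t$. So, with $a=(h\log t)^{1/\rho}$ and $\beta\to0$,
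\begin{equation}\label{eq:q}
 a\to\infty,\qquad q_\beta/a\to\infty,\qquad P(\|\XX\|>2q_\beta)=o(\beta).
\end{equation}

\begin{lemma}\label{lem:rv}
Let Assumption~\ref{as:X} hold, and put $\gamma=\max_i\gamma_i$.
\begin{enumerate}
\item[(a)] For large $\|\xx\|$ we have $\psi(\xx)\ge\|\xx\|^{1/(2\gamma)}$, so $\XX$ has
moments of all orders. There is also $c_0>0$ such that $\psi(\xx')\ge c_0\psi(\xx)$ whenever
$\xx'\ge\xx$ and $\|\xx\|$ is large.
\item[(b)] For each $\delta>0$ there is $\eta\in(0,1]$ such that $\psi\le(1+\delta)\psi(\xx)$
on $Q_\eta(\xx)$ for large $\|\xx\|$.
\item[(c)] For each fixed $a\ge1$,
$\liminf_{\|\xx\|\to\infty}\psi(\TT_a\xx)/\psi(\xx)\ge a^{1/\gamma}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:rv}:}
Let $N=N(\xx)$ be the least positive integer with $\xx\le\bb(N)$, and put $\pp=\xx/\bb(N)$.
As $\|\xx\|\to\infty$ we have $N\to\infty$ and $b_i(N-1)/b_i(N)\to1$, so eventually
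$1/2\le\|\pp\|\le1$. Therefore
\begin{equation}\label{eq:N}
 \psi(\xx)=N\,(\psi^*(\pp)+o(1))\asymp N .
\end{equation}
Part (a) follows because $\|\xx\|\le N^{\gamma+o(1)}$ and $N$ is nondecreasing in $\xx$.

Each point of $Q_\eta(\xx)$ equals $\bb(N)\pp'$ with $\pp'\ge\pp$ and
$\|\pp'-\pp\|\le\eta+o(1)$, and $\psi$ takes the value $N(\psi^*(\pp')+o(1))$ there. Part (b)
follows because $\psi^*$ is uniformly continuous and bounded away from zero on
$\{1/2\le\|\pp\|\le3\}$.

For (c), take any sequence with $\|\xx\|\to\infty$. Pass to a subsequence along which
$\pp\to\bar\pp\neq\bm0$ and $\log N/\log(1+\|\xx\|)\to\lambda$. Here
$1/\gamma\le\lambda<\infty$, since $\frac12\min_ib_i(N)\le\|\xx\|\le\max_ib_i(N)$. Put
$M=\lceil a^\lambda N\rceil$, so that $b_i(M)/b_i(N)\to a^{\lambda\gamma_i}$. Then
\[
 \frac{(\TT_a\xx)_i}{b_i(M)}=p_i\,a^{k_i(\xx)}\,\frac{b_i(N)}{b_i(M)}\ \to\ \bar p_i .
\]
Indeed, this is clear if $\bar p_i=0$. Otherwise $\log(1+x_i)\sim\gamma_i\log N$, so
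$k_i(\xx)\to\lambda\gamma_i$. Thus $\psi(\TT_a\xx)\sim M\psi^*(\bar\pp)$ and
$\psi(\xx)\sim N\psi^*(\bar\pp)$, and the ratio tends to $a^\lambda\ge a^{1/\gamma}$. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:LR}:} Put $\delta=\varepsilon/2$.

\emph{Step 1: the density bounds the likelihood ratio.}
Fix $a_0\ge1$ with $c_0a_0^{1/\gamma}>2/\delta$. By \eqref{eq:T} and Lemma~\ref{lem:rv}(a,c),
there is $R\ge1$ such that, for all $a\ge a_0$ and $\|\xx\|\ge R$, the point $\zz=\TT_a\xx$
satisfies
\[
 \psi(\zz)\ge c_0\psi(\TT_{a_0}\xx)\ge\frac2\delta\,\psi(\xx)>0
 \qquad\text{and}\qquad
 J_a(\xx)\le a^{2d}\le\|\zz\|^{2d}\le e^{\delta\psi(\zz)/2}.
\]
Hence
\begin{equation}\label{eq:step1}
 w_a(\xx)\le e^{-(1-\delta)\psi(\zz)}\le1\qquad\text{whenever }a\ge a_0\text{ and }\|\zz\|\ge aR .
\end{equation}

\emph{Step 2: the tail level bounds the density.}
Write $v=v_\beta(\tth)\ge cq_\beta^\rho$, and suppose $\ell(\zz,\tth)\ge v$. By
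\eqref{eq:growth}, for small $\beta$ we have $\|\zz\|\ge c'q_\beta$, where $c'>0$ does not
depend on $\zz$, $\tth$ or $\beta$. Take $\eta$ from Lemma~\ref{lem:rv}(b) and let
$Q=Q_\eta(\zz)$. There are two cases.
\begin{itemize}
\item If $\|\zz\|>2q_\beta$, then $Q\subset\{\yy:y_i>q_{i,\beta}\}$ for some $i$.
\item If $\|\zz\|\le2q_\beta$, then $\ell(\zz,\tth)\ge c2^{-\rho}\|\zz\|^\rho$. For small
$\beta$, \eqref{eq:homog} then gives $Q\subset\{\yy:\ell(\yy,\tth)>v\}$.
\end{itemize}
In either case $Q$ lies in a set of probability at most $\beta$. Since $Q$ has unit volume,
Lemma~\ref{lem:rv}(b) gives
\begin{equation}\label{eq:step2}
 e^{-(1+\delta)\psi(\zz)}\le P(\XX\in Q)\le\beta .
\end{equation}
By \eqref{eq:q}, for small $\beta$ we also have $a\ge a_0$ and $\|\zz\|\ge c'q_\beta\ge aR$.
So \eqref{eq:step1} applies to $\xx=\TT_a^{-1}\zz$, and with \eqref{eq:step2} it gives
$w_a(\xx)\le\beta^{(1-\delta)/(1+\delta)}\le\beta^{1-\varepsilon}$. \qed

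\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}(ii):}
Let $g(\xx)=(\ell(\xx,\tth^*)-v_\beta(\tth^*))^+$ and $Y=g(\XX)$. By \eqref{eq:growth} and
Lemma~\ref{lem:rv}(a), $EY^2<\infty$. Since $P(Y>0)\le\beta$, the Cauchy--Schwarz inequality
gives $(EY)^2\le\beta EY^2$, that is, $\var Y\ge(1-\beta)EY^2$. By
Proposition~\ref{prop:LR} and \eqref{eq:cov}, for small $\beta$,
\[
 \var[g(\ZZ)\LL]\le E[g(\ZZ)^2\LL^2]\le\beta^{1-\varepsilon}E[g(\ZZ)^2\LL]
 =\beta^{1-\varepsilon}EY^2\le\frac{\beta^{1-\varepsilon}}{1-\beta}\var Y .
\]
We may divide by $\var Y$. Indeed, $P(\ell(\XX,\tth^*)\ge v_\beta(\tth^*))\ge\beta$, so by
\eqref{eq:q} the second case of Step~2 occurs for some $\zz$, and then $g>0$ on a cube. As
$\varepsilon\in(0,1)$ is arbitrary, (ii) follows. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}(i):}
Write $\xxi=(u,\tth)$, let $\xxi^*=(v_\beta(\tth^*),\tth^*)$ be the minimiser, and put
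$G_n=\sqrt n(\hat f_{is,n}-f)$. The function $\hat f_{is,n}$ is an average of independent
copies of the convex function
\[
 F(\xxi)=u+\beta^{-1}(\ell(\ZZ,\tth)-u)^+\LL,
\]
which has the finite mean $f(\xxi)$ by \eqref{eq:cov} and \eqref{eq:growth}.

\emph{Step 1: localisation.}
Finite convex functions on a Euclidean space that converge to finite limits on a dense set
converge uniformly on compact sets (Rockafellar 1970, Theorem~10.8). So, by the strong law,
$\hat f_{is,n}\to f$ uniformly on compact sets almost surely. Choose a bounded set $D$ with
$P(\XX\in D)>\beta$, and $K$ with $\ell\ge-K$ on $D\times\Theta$. For $\tth\in\Theta$,
\[
 \hat f_{is,n}(u,\tth)\ge u+\beta^{-1}\pi_n\,(-K-u)^+,\qquad
 \pi_n=\frac1n\sum_{i=1}^n\LL_i\bm 1\{\ZZ_i\in D\}\to P(\XX\in D)>\beta .
\]
This lower bound tends to infinity with $|u|$, uniformly over large $n$. Almost surely,
therefore, minimisers $\hat\xxi_n$ of $\hat f_{is,n}$ on $\R\times\Theta$ eventually exist
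and stay bounded. By uniqueness, they converge to $\xxi^*$. Optimality of $\hat\xxi_n$ and
$\xxi^*$ gives
\[
 G_n(\hat\xxi_n)\le\sqrt n(\hat c_{is,n}-c_\beta)\le G_n(\xxi^*).
\]
It now suffices to show that $G_n(\xxi^*)\Rightarrow\sigma_{is}(\beta)N(0,1)$ and that, for
each $\epsilon>0$,
\begin{equation}\label{eq:equi}
 \lim_{r\to0}\ \sup_n\ P\Big(\sup_{\|\xxi-\xxi^*\|\le r}|G_n(\xxi)-G_n(\xxi^*)|>\epsilon\Big)=0 .
\end{equation}

\emph{Step 2: moments.}
Let $B=\{\xxi:\|\xxi-\xxi^*\|\le1\}$. We claim that $\LL$ is bounded on the event that
$\ell(\ZZ,\tth)>u$ for some $(u,\tth)\in B$. For small $\beta$ this event forces
$\|\ZZ\|\ge aR$, by \eqref{eq:growth}, \eqref{eq:q} and Assumption~\ref{as:nd}(b), and then
$\LL\le1$ by \eqref{eq:step1}. If instead $\psi$ is bounded on bounded sets and $a>1$, then
$w_a$ is bounded everywhere by Lemma~\ref{lem:rv}(c). If $a=1$, which covers SAA, then $\LL=1$.

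A convex function bounded in absolute value by $A$ on a ball of radius $2$ is $2A$-Lipschitz
on the concentric ball of radius $1$. Apply this to $\ell(\ZZ,\cdot)$, using
\eqref{eq:growth}. With the claim, it follows that $|F(\xxi^*)|$ and the Lipschitz constant of
$F$ on $B$ are at most $C_\beta(1+\|\XX\|^\rho)$, which has moments of all orders. The
ordinary central limit theorem thus applies to $G_n(\xxi^*)$.

For centred i.i.d.\ variables $W_i$ and even $j$, expanding the power shows that
$E(n^{-1/2}\sum_{i\le n}W_i)^j\le C_jEW_1^j$. Hence
\[
 \sup_nE|G_n(\xxi)-G_n(\xxi')|^j\le C_{j,\beta}\|\xxi-\xxi'\|^j,\qquad\xxi,\xxi'\in B .
\]
Kolmogorov's criterion states that continuous random fields on a cube which obey such a bound,
for one $j$ larger than the dimension, satisfy \eqref{eq:equi} (Kallenberg 2002,
Theorem~3.23 and Corollary~16.9). Taking an even $j>m+1$ completes the proof. \qed

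\begin{remark}
Assumption~\ref{as:nd}(b) was used only to ensure that $v_\beta/s_h\to\infty$ and that the
error in \eqref{eq:homog} is $o(v_\beta)$ when $\|\zz\|\le2q_\beta$. Both facts are automatic
for the portfolio loss $\tth^\intercal\xx$ with $\tth^\intercal\bm1=1$ on $\Theta$. The error
in \eqref{eq:homog} is then $O(1)$. Moreover, with $r=\min_ib_i(\lceil\sqrt t\,\rceil)-1$,
the cube $r\bm1+[0,1]^d$ has probability at least $e^{-O(\sqrt t)}>\beta$ by \eqref{eq:N}. So
$v_\beta(\tth)\ge r-O(1)$, and $r$ grows like a power of $t$. Theorem~\ref{thm:main}
therefore holds for these portfolios under Assumption~\ref{as:X} alone, even if the optimum
avoids the heaviest tail.
\end{remark}

\begin{remark}
We took $\XX\ge\bm0$ because Assumption~\ref{as:X} describes the density only on the orthant.
If the assumptions hold on all of $\R^d$, as Assumption~\ref{as:X} does for a nondegenerate
normal vector, use $|x_i|$ in $k_i$ and $|X_i|$ in $\Lambda_i$ and $q_{i,\beta}$. The map
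$\TT_a$ then commutes with sign changes, and the proof applies in each orthant with the cubes
reflected accordingly.
\end{remark}

\appendix
\section{The Jacobian of the Transformation}\label{app:J}
The facts below are due to Deo and Murthy (2021a); we derive them for completeness. On
$\{\|\xx\|=r\}$, the map $\TT_a$ applies the increasing bijection
$x\mapsto xa^{\log(1+x)/\log(1+r)}$ from $[0,r]$ to $[0,ar]$ to each coordinate. It therefore
maps this set bijectively onto $\{\|\zz\|=ar\}$. It also maps each open set
$U_j=\{\xx>\bm0:x_i<x_j\text{ for }i\ne j\}$ smoothly onto itself, and these sets cover the
orthant up to a null set. On $U_j$ we have $(\TT_a\xx)_j=ax_j$, while $(\TT_a\xx)_i$ depends
only on $x_i$ and $x_j$. The derivative is thus triangular, with determinant
\[
 J_a(\xx)=a\prod_{i\ne j}a^{k_i(\xx)}\Big(1+\frac{\log a}{\log(1+x_j)}\cdot\frac{x_i}{1+x_i}\Big).
\]
We use the same formula at the nonzero boundary points of $U_j$. Since
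$x_i/(1+x_i)\le\log(1+x_j)$, each of the $d$ factors lies between $1$ and
$a(1+\log a)\le a^2$. This gives \eqref{eq:T} and justifies \eqref{eq:cov}.

\section{Scope of the Nondegeneracy Condition}\label{app:nd}
This appendix is not needed for Theorem~\ref{thm:main}. It shows how to check
Assumption~\ref{as:nd}(b). It also shows that, for a fixed decision with $\ell^*\ge0$, no
weaker condition on $\XX$ and $\ell^*$ would do. Call a coordinate $i$ \emph{dominant} if
$q_{i,\beta}\asymp q_\beta$ as $\beta\to0$.

\begin{proposition}\label{prop:nd}
Let Assumptions~\ref{as:X}, \ref{as:loss} and \ref{as:nd}(a) hold.
\begin{enumerate}
\item[(i)] If each $\ell^*(\cdot,\tth)$, $\tth\in\Theta$, is positive at some unit vector
supported on the dominant coordinates, then Assumption~\ref{as:nd}(b) holds.
\item[(ii)] Suppose that $\Theta$ is a single point, $\ell^*\ge0$, and
Assumption~\ref{as:nd}(b) fails. Then some locally bounded loss with the same limit $\ell^*$
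has $\sigma_{is}^2/\sigma_c^2\ge\beta^{o(1)}$ along a sequence $\beta\to0$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof of Proposition~\ref{prop:nd}:}
By \eqref{eq:N} and the integrability of $e^{-\psi/2}$ at infinity,
$P(X_i>b_i(n))=O(e^{-cn})$ for some $c>0$. Hence $q_{i,\beta}=O(b_i(t))$. By \eqref{eq:N} and
the regular variation of the $b_i$, there is a constant $R_0$, and for each $\delta>0$ a
$\zeta>0$, such that for small $\beta$,
\begin{equation}\label{eq:cheap}
 \psi(\xx)\le\delta t\qquad\text{if }\|\xx\|\ge R_0\text{ and }x_i\le\zeta q_{i,\beta}+1
 \text{ for all }i .
\end{equation}

(i) By continuity and compactness, there is $c_1>0$ such that each $\tth\in\Theta$ has a unit
vector $\ee$, supported on the dominant coordinates, with $\ell^*(\ee,\tth)\ge2c_1$. Let $r$
be a small fixed multiple of $q_\beta$. For small $\beta$, the cube $r\ee+[0,1]^d$ has
probability at least $\beta^{1/2}$ by \eqref{eq:cheap}, and $\ell(\cdot,\tth)\ge c_1r^\rho$ on
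it. Thus $v_\beta(\tth)\ge c_1r^\rho$.

(ii) Choose $\beta_k\to0$ such that $u_k=\max\{v_{\beta_k},q_{\beta_k}^{\rho/2}\}$ is
$o(q_{\beta_k}^\rho)$. Then choose $r_k=o(q_{\beta_k})$ with $u_k=o(r_k^\rho)$. After passing
to a subsequence, $\beta_{k+1}\le\beta_k/2$, $u_{k+1}\ge u_k+1$, $r_{k+1}>r_k+1$, and
$q_{\beta_k}=q_{i,\beta_k}$ for a fixed $i$. Let $\ee_i$ be the $i$th coordinate vector. By
\eqref{eq:cheap}, the density is at least $\beta_k^{o(1)}$ on the cube $r_k\ee_i+[0,1]^d$.
Discarding finitely many $k$, we may assume that this cube has probability above $\beta_k$.
Then $\ell\le u_k$ somewhere on it, which forces $\ell^*(\ee_i)=0$.

Pick a subset $A_k$ of the cube with probability $\beta_k$, and redefine the loss to be
$u_k+1$ on $A_k$. The change is $o(\|\xx\|^\rho)$, so $\ell^*$ is unaffected. The new loss
exceeds $u_k$ with probability at most $3\beta_k$. At level $\beta=3\beta_k$, its excess $Y$
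over the quantile is therefore at least $1$ on $A_k$. On $\{\ZZ\in A_k\}$ the norm
$\|\XX\|\ge r_k/a$ is large, so $\LL\ge e^{-\psi(\ZZ)}\ge\beta^{o(1)}$. By \eqref{eq:cov}, the
IS second moment is at least $\beta^{1+o(1)}$. On the other hand, each moment of $Y$ stays
bounded as $\beta\to0$, and $P(Y>0)\le\beta$. H\"older's inequality gives
$EY^2\le\beta^{1-o(1)}$ and $(EY)^2\le\beta^{2-o(1)}$, and the claim follows. \qed

\section*{REFERENCES}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item de Haan, L., and A. Ferreira. 2006. \emph{Extreme Value Theory: An Introduction}. Springer.
\item Deo, A. 2026. ``Generating Plausible Stress Scenarios via Large Deviations''.
arXiv:2606.31122.
\item Deo, A., and K. Murthy. 2021a. ``Achieving Efficiency in Black-Box Simulation of
Distribution Tails with Self-Structuring Importance Samplers''. arXiv:2102.07060. Published in
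\emph{Operations Research}, doi:10.1287/opre.2021.0331.
\item Deo, A., and K. Murthy. 2021b. ``Efficient Black-Box Importance Sampling for VaR and
CVaR Estimation''. In \emph{Proceedings of the 2021 Winter Simulation Conference}.
arXiv:2106.10236.
\item Deo, A., and K. Murthy. 2023. ``Importance Sampling for Minimization of Tail Risks: A
Tutorial''. In \emph{Proceedings of the 2023 Winter Simulation Conference}. arXiv:2307.04676.
\item Deo, A., K. Murthy, and T. Sarker. 2022. ``Combining Retrospective Approximation with
Importance Sampling for Optimising Conditional Value at Risk''. In \emph{Proceedings of the
2022 Winter Simulation Conference}. arXiv:2206.12835.
\item Heidelberger, P. 1995. ``Fast Simulation of Rare Events in Queueing and Reliability
Models''. \emph{ACM Transactions on Modeling and Computer Simulation} 5(1):43--85.
\item Juneja, S., and P. Shahabuddin. 2006. ``Rare-Event Simulation Techniques: An
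Introduction and Recent Advances''. In \emph{Handbooks in Operations Research and Management
Science}, Volume 13, 291--350. Elsevier.
\item Kallenberg, O. 2002. \emph{Foundations of Modern Probability}. 2nd ed. Springer.
\item Rockafellar, R. T. 1970. \emph{Convex Analysis}. Princeton University Press.
\item Rockafellar, R. T., and S. Uryasev. 2002. ``Conditional Value-at-Risk for General Loss
Distributions''. \emph{Journal of Banking and Finance} 26(7):1443--1471.
\item Rockafellar, R. T., and R. J.-B. Wets. 2009. \emph{Variational Analysis}. Springer.
\item Shapiro, A. 1991. ``Asymptotic Analysis of Stochastic Programs''. \emph{Annals of
Operations Research} 30:169--186.
\end{list}}

\end{document}
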